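# Recovering Heavy-Tailed Renewal Updates under Blind Sampling, Even at Constant Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**—A client that polls a remote object learns only whether it changed between downloads. Li, Cline, and Loguinov showed that these bits give a consistent estimate of the age distribution of a renewal update process, provided that download delays can be arbitrarily short. We weaken this requirement. Let $\Delta$ be the infimum of the possible delays. It suffices that the probability of an update within the next $3\Delta$ time units, given the current age, has infimum zero over all ages. This is automatic when $\Delta=0$, and it holds for every $\Delta$ when update intervals are heavy-tailed. Under this condition, for independent renewal processes with finite means, a known sampling law, and a mild start-up assumption, we construct a consistent estimator of the age distribution, the update rate, and the update distribution. In particular, polling at a constant interval recovers a heavy-tailed update distribution even below the polling interval. For constant polling, "zero" cannot be relaxed to any positive number. We do not obtain a convergence rate.

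## I. INTRODUCTION

Crawlers, caches, and replicas keep copies of objects that change at times they cannot see. To choose a refresh policy, they need the distribution $F_U(x)$ of the delay $U$ between updates. Under *blind sampling*, the only evidence comes from downloading the object after delays $S_1,S_2,\dots$ and noting whether it has changed.

Li, Cline, and Loguinov [1] modeled updates and downloads as independent renewal processes. Their main result [1, Theorem 10] states that a method called $M_6$ consistently estimates the age distribution $G_U(x)$ if the sampling law satisfies $F_S(x)>0$ for all $x>0$. The method uses the fact that two downloads at distance $x$ enclose an update with probability $G_U(x)$.

Two common situations fall outside this result. In the first, the server or the crawler enforces a minimum delay $\Delta>0$. No pair of downloads then measures $G_U$ on $(0,\Delta)$. Since the update rate is the slope of $G_U$ at zero, [1] regards mass of $F_S$ near zero as necessary for recovering $F_U$.

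In the second, the delay is constant. Pairs of downloads then measure $G_U$ only at multiples of $\Delta$. For this reason, [1, Section V-A] considers reconstruction at all points impossible and settles for these grid values.

We show that both obstacles disappear for a large class of sources, including the Pareto sources used throughout [1]. The missing information is contained in the joint behavior of many consecutive comparisons.

### A. Contributions

We first prove a uniqueness theorem for constant delay $\Delta$ (Theorem 5). If a stationary renewal source satisfies

$$\inf_{x\ge 0:\;P(U>x)>0} P(U\le x+3\Delta \mid U>x)=0, \tag{1}$$

then no other stationary renewal source produces the same law of observations. No density or smoothness is required.

We then allow any known sampling law with finite mean and let $\Delta$ be the infimum of its support. We construct a method $M_7$ that is consistent for $G_U$, $F_U$, and the update rate under (1) and a mild start-up assumption (Theorem 9). Both assumptions hold automatically in the setting of [1, Theorem 10], which is the case $\Delta=0$. For heavy-tailed $U$, condition (1) places no restriction on the sampling law.

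Finally, we show that under lattice sampling the zero in (1) cannot be replaced by a positive bound, however small (Theorem 1).

## II. RELATED WORK

The closest work is [1]. Its journal version [2] allows more general point processes, while we stay in the renewal model. Most other studies of blind sampling assume Poisson updates and estimate their rate [3], [4], [5], [6].

Wang [7] studies change indicators of a renewal process at constant intervals. That method estimates $G_U$ on the grid and approximates the rest by finite differences and interpolation. Estimation from event *counts*, which carry more information than indicators, is treated in [8], [9]. The deconvolution estimator of Comte and Duval [9] allows a fixed sampling step under a "dead-zone" condition that excludes short intervals. In our setting, any number of updates may fall between two downloads. For the related problem of spectrum estimation, Srivastava and Sengupta [10] show that a minimum spacing rules out alias-free sampling of general spectra.

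Our proofs borrow several ideas. Comparing hidden Markov models through the subspace generated by their transition operators goes back to [11], [12]. The low rank of the commutator between convolution and integration underlies the theory of displacement structure [13], [14]. Minimizing a semicontinuous functional over a confidence set follows Donoho [15]. The zero-one argument in Theorem 7 adapts a standard proof of the Choquet–Deny lemma. The renewal theory we use can be found in [16].

## III. OVERVIEW

This section fixes the model, explains condition (1), and shows what can go wrong without it.

### A. Notation and Assumptions

Updates occur at $0\le u_1<u_2<\cdots$ and downloads at $0=s_1<s_2<\cdots$. The delays $U_i=u_{i+1}-u_i$ are i.i.d. copies of $U\sim F_U$, and $S_j=s_{j+1}-s_j$ are i.i.d. copies of $S\sim F_S$. Both variables are strictly positive, with finite means $1/\mu$ and $1/\lambda$. The two sequences and the *offset* $u_1$ are independent. Write $\bar F=1-F$ and

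$$g_U(x):=\mu\bar F_U(x),\qquad G_U(x):=\int_0^x g_U(y)\,dy .$$

The source is *stationary* if $u_1$ has density $g_U$. A variable is *lattice* if it lies in $d\mathbb Z$ almost surely for some $d>0$.

Let $Q_j=1$ if $(s_j,s_{j+1}]$ contains an update, and $Q_j=0$ otherwise. The observer knows $F_S$ and sees the pairs $(S_j,Q_j)$ up to time $T$. Put $\Delta:=\inf\{x:F_S(x)>0\}$.

*Assumption 1:* The source is stationary, or $U$ has a density, or $S$ is non-lattice.

*Assumption 2:* Condition (1) holds.

### B. Applications

Assumption 2 covers three situations of interest.

First, suppose $F_S(x)>0$ for all $x>0$, as in [1, Theorem 10]. Then $\Delta=0$ and $S$ is non-lattice, so both assumptions hold for every $F_U$.

Second, suppose $U$ is *heavy-tailed*, meaning $E[e^{\gamma U}]=\infty$ for all $\gamma>0$. Examples are Pareto, lognormal, and Weibull with shape below one. If the infimum in (1) were $\epsilon>0$, we would have $\bar F_U(x+3\Delta)\le(1-\epsilon)\bar F_U(x)$ for all $x$, which gives an exponential moment. Thus (1) holds for every $\Delta$.

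Third, (1) holds if $F_U$ has no mass on some interval $(x,x+3\Delta]$ with $x\ge0$, but has mass beyond it. Bursts of updates separated by long pauses are of this type, even when $U$ is bounded.

### C. Caveats

Some condition is needed whenever $\Delta>0$, since every stationary source with $U\le\Delta$ gives $Q_j\equiv1$. The next result exhibits a less obvious obstruction.

*Theorem 1:* Let $S\in d\mathbb Z$ almost surely and fix $\gamma>0$. All stationary sources satisfying

$$\bar F_U(x+d)=e^{-\gamma d}\,\bar F_U(x),\qquad x\ge0, \tag{2}$$

produce the same law of observations. For each of them, the infimum in (1) equals $1-e^{-3\gamma\Delta}$.

*Proof:* Extend the source to a stationary process on the whole line. Condition on all download times and on the updates up to $s_j$, and let $a$ be the age at $s_j$. Since $S_j$ is a multiple of $d$, the probability of $Q_j=0$ is $\bar F_U(a+S_j)/\bar F_U(a)=e^{-\gamma S_j}$. This determines the law of the observations. The last claim follows because $\Delta$ is also a multiple of $d$. ■

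In (2), the tail on $[0,d]$ can be any right-continuous nonincreasing function from $1$ to $e^{-\gamma d}$. Hence infinitely many sources are indistinguishable, including ones with smooth densities. Taking $\gamma$ small shows that the zero in (1) cannot be relaxed. Taking $S=d$ and $\bar F_U=1$ on $[0,\theta d]$ shows that the factor $3$ cannot be replaced by any $\theta<1$.

### D. Roadmap

Section IV shows that the exact law of the observations determines $F_U$ when $S$ is constant. Section V turns this into an estimator that uses one sample path and works for any $F_S$.

## IV. CONSTANT INTERVALS

In this section the source is stationary and $S=\Delta$. We choose the time unit so that $\Delta=1$.

### A. Basics

Call $(j,j+1]$ *cell* $j$, and call it *occupied* if it contains an update. The hidden quantity is the position of an update within its cell. We therefore work in $L^2(0,1)$, with inner product $\langle\cdot,\cdot\rangle$, and extend its elements by zero outside $(0,1)$.

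For a locally finite signed measure $m$ on $[0,\infty)$, define the operators

$$(m_kv)(x):=\int v(x+t-k)\,m(dt),\qquad x\in(0,1),\quad k=0,1,\dots$$

By Minkowski's inequality, $\|m_k\|\le|m|((k-1,k+1))$. Splitting a convolution according to the cell of the intermediate point gives

$$(m*n)_k=\sum_{j=0}^k m_j\,n_{k-j}. \tag{3}$$

Let $\nu$ be the law of $U$ and $\delta$ the unit mass at zero. Set

$$D:=\mu(\delta-\nu),\qquad W:=\frac1\mu\sum_{n\ge0}\nu^{*n}.$$

A renewal measure is uniformly bounded on intervals of fixed length, so $\sup_k\|W_k\|<\infty$. Since $D*W=W*D=\delta$, identity (3) yields

$$W_0=D_0^{-1},\qquad W_k=-W_0\sum_{j=1}^kD_jW_{k-j}\quad(k\ge1). \tag{4}$$

Write $g=g_U$ and $C_k:=D_0+\dots+D_k$, with $C_{-1}:=0$. From $D([0,x])=g(x)$ and Fubini's theorem, we get for $k\ge0$

$$(C_k1)(x)=g(k+1-x)\ \text{a.e.},\qquad \langle1,C_kv\rangle=\int_0^1g(k+y)\,v(y)\,dy. \tag{5}$$

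The next result links these operators to the observations.

*Theorem 2:* Let $k_1,\dots,k_n\ge1$. The probability that cell $0$ is occupied and the next $n$ occupied cells follow at successive distances $k_1,\dots,k_n$ equals

$$(-1)^n\langle1,\,D_{k_1}W_0D_{k_2}\cdots W_0D_{k_n}1\rangle. \tag{6}$$

*Proof:* For an update at position $x$, the value $(\nu_kv)(x)$ is the expectation of $v$ at the position of the next update, restricted to the event that it falls $k$ cells later. Any number of steps within one cell is described by $\sum_{i\ge0}\nu_0^i=\mu W_0$.

On the event in question, exactly one update is the last in cell $0$. Updates have intensity $\mu$, and the process restarts after each one. The probability is therefore

$$\mu\,\langle1,\,\nu_{k_1}(\mu W_0)\,\nu_{k_2}\cdots(\mu W_0)\,\nu_{k_n}1\rangle .$$

Substituting $D_k=-\mu\nu_k$ for $k\ge1$ gives (6). ■

### B. Comparing Two Sources

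For the rest of this section, let $F_U$ satisfy (1). Let $\tilde F_U$ be any other law with finite mean whose stationary source gives the same law of $(Q_j)$. We mark its objects with a tilde.

Consider pairs $\mathbf v=(v,\tilde v)\in L^2(0,1)\oplus L^2(0,1)$. Put $\mathbf 1=(1,1)$ and $\mathbf D_k\mathbf v=(D_kv,\tilde D_k\tilde v)$, and define $\mathbf W_k$ and $\mathbf C_k$ in the same way.

*Definition 1:* A pair is *balanced* if $\langle1,v\rangle=\langle1,\tilde v\rangle$.

Let $\mathcal B$ be the closed linear span of the pairs

$$\mathbf D_{k_1}\mathbf W_0\mathbf D_{k_2}\cdots\mathbf W_0\mathbf D_{k_n}\mathbf 1,\qquad n\ge1,\ k_i\ge1. \tag{7}$$

By Theorem 2, every pair in $\mathcal B$ is balanced. Let $\mathcal A:=\mathbf W_0\mathcal B$, which is closed because $\mathbf W_0$ is invertible. These spaces satisfy

$$\mathbf 1\in\mathcal A,\qquad \mathbf D_k\mathcal A\subset\mathcal B,\qquad \mathbf W_k\mathcal B\subset\mathcal A\qquad(k\ge0). \tag{8}$$

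Indeed, (5) shows that $\mathbf C_k\mathbf 1\to0$, so $\mathbf D_0\mathbf 1=-\sum_{k\ge1}\mathbf D_k\mathbf 1\in\mathcal B$. This is the first claim. The second follows from the definitions, and the third follows from (4) by induction on $k$.

Our goal is to find many pairs of the form $(v,v)$ in $\mathcal A$. The next step is the only one that uses (1). Informally, an update that ends a nearly flat stretch of $\bar F_U$ has a nearly uniform position in its cell, and the observations force this to hold for both sources.

*Theorem 3:* We have $\mathbf 1\in\mathcal B$, and every pair in $\mathcal A$ is balanced.

*Proof:* The pair $\mathbf C_k\mathbf 1$ lies in $\mathcal B$ and is thus balanced. By (5),

$$c_k:=\int_k^{k+1}g(x)\,dx=\int_k^{k+1}\tilde g(x)\,dx .$$

By (1), there is a sequence of points $x$ along which $g(x+3)/g(x)\to1$. For $k=\lceil x\rceil+1$, the interval $[k-1,k+1]$ lies in $[x,x+3]$. Hence $c_k/c_{k-1}\to1$ along the corresponding sequence of indices, which may repeat.

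Both $g$ and $\tilde g$ are nonincreasing. So on $(0,1)$, the functions $g(k+\cdot)/c_{k-1}$ and $\tilde g(k+\cdot)/c_{k-1}$ take values in $[0,1]$ and have integral $c_k/c_{k-1}$. Both therefore converge to $1$ in $L^2(0,1)$.

The first formula in (5) now gives $\mathbf C_k\mathbf 1/c_{k-1}\to\mathbf 1$, so $\mathbf 1\in\mathcal B$. For $\mathbf v\in\mathcal A$, the pair $\mathbf C_k\mathbf v$ is balanced, which by (5) means

$$\int_0^1g(k+y)\,v(y)\,dy=\int_0^1\tilde g(k+y)\,\tilde v(y)\,dy,\qquad k\ge0. \tag{9}$$

Dividing by $c_{k-1}$ and passing to the limit shows that $\mathbf v$ is balanced. ■

### C. Integrating over the Hidden Position

Define $(Vv)(x):=\int_x^1v(y)\,dy$ and $Jv:=\langle1,v\rangle1$.

To include lattice updates, let $q$ be the least positive integer with $qU\in\mathbb Z$ almost surely, and let $q=\infty$ if there is none. Let $\Pi$ average a function over each interval $((i-1)/q,\,i/q)$, with $\Pi=I$ when $q=\infty$. For finite $q$, each $D_k$ is a combination of truncated shifts by multiples of $1/q$. Thus $\Pi$ commutes with every $D_k$ in all cases. Define $\tilde q$ and $\tilde\Pi$ likewise, and set

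$$\mathbf V\mathbf v:=(\Pi Vv,\ \tilde\Pi V\tilde v),\qquad \mathbf J\mathbf v:=(Jv,\ J\tilde v).$$

*Theorem 4:* The space $\mathcal A$ is invariant under $\mathbf V$.

*Proof:* We first show that $\mathbf V\mathbf 1\in\mathcal A$. For $z\in(0,1)$, Theorem 3 and (8) give

$$(w_z,\tilde w_z):=\sum_{k\ge0}z^k\,\mathbf W_k\mathbf 1\in\mathcal A .$$

Let $\{t\}$ be the fractional part of $t$. Let $\omega_z$ be the image of the measure $(1-z)z^{\lfloor t\rfloor}W(dt)$ under $t\mapsto\{t\}$. Since $\lfloor x+t\rfloor$ equals $\lfloor t\rfloor$ when $\{t\}<1-x$ and $\lfloor t\rfloor+1$ otherwise, we have a.e.

$$w_z(x)=\int z^{\lfloor x+t\rfloor}\,W(dt)=z\int z^{\lfloor t\rfloor}\,W(dt)+\omega_z([0,1-x)). \tag{10}$$

Put $z=e^{-s}$ and let $s\downarrow0$. The ratio of $(1-z)z^{\lfloor t\rfloor}$ to $se^{-st}$ tends to one uniformly in $t$. For each integer $m$,

$$s\int e^{-(s+2\pi im)t}\,W(dt)=\frac{s}{\mu\,\big(1-E[e^{-(s+2\pi im)U}]\big)} .$$

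This tends to $1$ if $mU\in\mathbb Z$ almost surely, and to $0$ otherwise. The Fourier coefficients of $\omega_z$ have the same limits.

If $q=\infty$, it follows that $\omega_z$ converges weakly to the uniform law on the circle. If $q<\infty$, then $\omega_z$ is carried by the points $0,1/q,\dots,(q-1)/q$, and the mass of each tends to $1/q$. In both cases, (10) and bounded convergence give

$$w_z-Jw_z\to\Pi V1-\tfrac12\quad\text{in }L^2(0,1).$$

The same holds for the second source. By Theorem 3, the pair $(w_z,\tilde w_z)$ is balanced, so the subtracted pair is a multiple of $\mathbf 1\in\mathcal A$. Since $\mathcal A$ is closed, $\mathbf V\mathbf 1\in\mathcal A$.

Next, let $\sigma$ be Lebesgue measure on $[0,\infty)$. Then $\sigma_0=V$ and $\sigma_k=J$ for $k\ge1$. Applying (3) to $\sigma*D=D*\sigma$ gives

$$VD_k+JC_{k-1}=D_kV+C_{k-1}J .$$

Multiply on the left by $\Pi$, and use $\Pi D_j=D_j\Pi$ and $\Pi J=J$. Doing the same for the second source yields

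$$\mathbf V\mathbf D_k=\mathbf D_k\mathbf V+\mathbf C_{k-1}\mathbf J-\mathbf J\mathbf C_{k-1}. \tag{11}$$

The case $k=0$ shows that $\mathbf V$ commutes with $\mathbf D_0$, and hence with $\mathbf W_0$.

Suppose that both $\mathbf v$ and $\mathbf V\mathbf v$ lie in $\mathcal A$, and apply (11) to $\mathbf v$. Each term on the right lies in $\mathcal B$:

- The first does so by (8).
- The pair $\mathbf v$ is balanced by Theorem 3, so the second is a multiple of $\mathbf C_{k-1}\mathbf 1\in\mathcal B$.
- The pair $\mathbf C_{k-1}\mathbf v\in\mathcal B$ is balanced, so the third is a multiple of $\mathbf 1$, which lies in $\mathcal B$ by Theorem 3.

Thus $\mathbf V\mathbf D_k\mathbf v\in\mathcal B$. Moreover, $\mathbf v'=\mathbf W_0\mathbf D_k\mathbf v$ again has both $\mathbf v'$ and $\mathbf V\mathbf v'$ in $\mathcal A$. Starting from $\mathbf v=\mathbf 1$, induction shows that $\mathbf V$ maps each pair (7) into $\mathcal B$. As $\mathbf V$ is bounded, $\mathbf V\mathcal B\subset\mathcal B$. Applying $\mathbf W_0$ gives $\mathbf V\mathcal A\subset\mathcal A$. ■

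### D. Achieving Uniqueness

*Theorem 5:* Let $S=\Delta>0$ be constant. Suppose two stationary renewal sources give the same law of $(Q_j)$, and one of them satisfies (1). Then their update distributions are equal.

*Proof:* By Theorems 3 and 4, each pair $\mathbf V^n\mathbf 1$ lies in $\mathcal A$ and is balanced. Writing $x$ for the identity function on $(0,1)$, we compute

$$\langle1,(\Pi V)^21\rangle=\langle x,\Pi(1-x)\rangle=\frac12-\|\Pi x\|^2=\frac16+\frac1{12q^2}.$$

Balance of $\mathbf V^2\mathbf 1$ therefore forces $q=\tilde q$. Hence $\mathbf V^n\mathbf 1=(v_n,v_n)$, where $v_n=(\Pi V)^n1$.

The functions $v_n$ span a dense subspace of the range of $\Pi$. For $q=\infty$, they are the polynomials $(1-x)^n/n!$. For finite $q$, identify a step function with its values $(a_1,\dots,a_q)$. The operator $\Pi V-I/(2q)$ replaces $a_i$ by $q^{-1}\sum_{j>i}a_j$. Its $n$-th power maps $1$ to a vector that is positive in the first $q-n$ coordinates and zero in the rest. For $n=0,\dots,q-1$, these vectors form a basis.

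By (9), the function $g(k+\cdot)-\tilde g(k+\cdot)$ is orthogonal to every $v_n$. It also lies in the range of $\Pi$, so it vanishes a.e. This holds for every $k\ge0$, including $k=0$. Right-continuity gives $g=\tilde g$ everywhere, and $F_U=1-g/g(0)$ completes the proof. ■

## V. ARBITRARY INTERVALS

We now allow any $F_S$ and a single sample path. Uniqueness alone is not yet enough, because adding very short cycles changes $\mu$ while barely changing the observations. We therefore select the slowest source that fits the data. This requires a fitting tolerance that is valid without knowing $F_U$.

### A. Basics

Let $\mathcal G$ be the set of nonincreasing right-continuous functions $g:[0,\infty)\to[0,\infty)$ with $\int g\le2$. Each nonzero $g\in\mathcal G$ defines an update distribution $1-g/g(0)$. By Helly's theorem and Fatou's lemma, any sequence in $\mathcal G$ with bounded $g(0)$ has a subsequence converging a.e. to an element of $\mathcal G$.

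Take a word $w\in\{0,1\}^\ell$ that is not all zeros, and delays $y\in(0,\infty)^\ell$. Define

$$p_g(w;y):=\int_0^\infty g(x)\,P\big((Q_1,\dots,Q_\ell)=w \mid u_1=x,\ (S_1,\dots,S_\ell)=y\big)\,dx,$$

where updates follow $1-g/g(0)$. Set $p_0:=0$. When $\int g=1$, this is the probability of $w$ for the stationary source. In general, scaling $g$ scales $p_g$ by the same factor, and

$$\sum_{w\ne0}p_g(w;y)=\int_0^{y_1+\dots+y_\ell}g(x)\,dx. \tag{12}$$

*Theorem 6:* Suppose $g_m\to g$ a.e. in $\mathcal G$, $\sup_mg_m(0)<\infty$, and $y^{(m)}\to y$ in $(0,\infty)^\ell$. Then $p_{g_m}(w;y^{(m)})\to p_g(w;y)$.

*Proof:* If $g=0$, use (12). Otherwise, it suffices to consider subsequences along which $g_m(0)\to b$, where necessarily $b\ge g(0)>0$. The laws $1-g_m/g_m(0)$ converge weakly to $1-g/b$. This is a mixture of $1-g/g(0)$ and an atom at zero. Cycles of length zero do not alter the set of update times, so the atom has no effect on the observed word.

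Couple the cycles so that each converges almost surely. The limiting update times tend to infinity. By Fubini's theorem, for a.e. offset $x$, almost surely none of them equals a limiting download time. The observed word then eventually equals the limiting word. Since $w\ne0$, only a bounded range of offsets contributes, and dominated convergence applies. ■

A *test* consists of a nonzero word $w$ of length $\ell$ and an open box $B\subset(0,\infty)^\ell$ with rational or infinite endpoints. Enumerate all tests so that test $i$ has length at most $i$, and test $1$ is the word "$1$" with $B=(0,\infty)$.

For test $i$, let $Y_i(n)$ be the fraction of indices $j\le n$ for which $(Q_j,\dots,Q_{j+\ell-1})=w$ and $(S_j,\dots,S_{j+\ell-1})\in B$. Its model value is

$$\Phi_i(g):=\int_Bp_g(w;y)\,dF_S(y_1)\cdots dF_S(y_\ell).$$

Note that $\Phi_1(g_U)=E[G_U(S)]>0$. By Theorem 6, each $\Phi_i$ is continuous along a.e. convergent sequences with bounded $g(0)$.

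The next result shows that these frequencies converge to their model values even when both processes are lattice.

*Theorem 7:* For a stationary source, $Y_i(n)\to\Phi_i(g_U)$ almost surely and in $L^1$.

*Proof:* The sequence $(S_j,Q_j)$ is stationary. By Birkhoff's theorem, $Y_i(n)$ converges almost surely and in $L^1$ to a limit with mean $\Phi_i(g_U)$. It remains to show that the limit is constant.

Start the source at a fixed offset $u_1=x$, allowing any $x\in\mathbb R$. A finite permutation of the i.i.d. pairs $(U_j,S_j)$ leaves $u_j$ and $s_j$ unchanged for large $j$. It therefore alters only finitely many observations. By the Hewitt–Savage zero-one law, $\limsup_nY_i(n)$ almost surely equals a constant $L(x)$. The function $L$ is measurable, since $L(x)$ is the expectation of this limit superior.

Deleting the first update or the first download does not change the limit superior. So for every $x$,

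$$L(x)=L(x+U)=L(x-S)\quad\text{almost surely.}$$

The set of $t$ with $L(\cdot+t)=L$ a.e. is a closed subgroup of $\mathbb R$. By Fubini's theorem, it contains $U$ and $S$ almost surely. If it equals $\mathbb R$, then $L$ is a.e. constant.

Otherwise it equals $c\mathbb Z$ for some $c>0$, and $U,S\in c\mathbb Z$ almost surely. The observations then do not change as $x$ varies within an interval $((m-1)c,mc]$. So $L$ is constant on each such interval, and periodicity again makes it constant. Since the stationary offset has a density, the claim follows. ■

### B. Choosing the Tolerance

With only a finite mean, the frequencies $Y_i(n)$ can converge very slowly, because a few long cycles dilute all of them. The dilution is a common factor, however. Once it is removed, the required sample size depends only on $F_S$.

*Theorem 8:* There are increasing integers $n_r$, depending only on $F_S$, with the following property. Under Assumption 1, the factors $\kappa_r:=Y_1(n_r)/\Phi_1(g_U)$ satisfy

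$$\kappa_r\to1,\qquad r\max_{i\le r}\big|Y_i(n_r)-\kappa_r\Phi_i(g_U)\big|\to0 \tag{13}$$

in probability as $r\to\infty$.

*Proof:* We begin with stationary sources. The set

$$\mathcal K_r:=\Big\{g\in\mathcal G:\ g(0)\le r,\ \int g\le1\Big\}$$

is compact under local $L^1$ convergence. For $g\in\mathcal K_r$, let $E_g$ refer to a source that is stationary with update law $1-g/g(0)$ with probability $\int g$, and has no updates otherwise. Its probabilities of nonzero words are exactly $p_g$. Define

$$Z_i(n,g):=Y_i(n)\,\Phi_1(g)-Y_1(n)\,\Phi_i(g),\qquad a_{i,n}(g):=E_g|Z_i(n,g)| .$$

The functions $a_{i,n}$ have three properties:

- They are continuous on $\mathcal K_r$, by Theorem 6 and dominated convergence over the delays.
- They satisfy $a_{i,2n}\le a_{i,n}$, by stationarity and the triangle inequality.
- They tend to zero pointwise. Without updates, $Z_i=0$. With updates, Theorem 7 gives $Y_i(n)\to\Phi_i(g)/\int g$ for every $i$, so $Z_i\to0$.

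By Dini's theorem, $a_{i,n}\to0$ uniformly on $\mathcal K_r$ along powers of two. Choose increasing powers of two $n_r\ge r^3$ such that

$$\sup_{g\in\mathcal K_r}\ \sum_{i\le r}a_{i,n_r}(g)\le r^{-5}. \tag{14}$$

Any larger power of two also satisfies (14). Put $\zeta_r:=\max_{i\le r}|Z_i(n_r,g_U)|$. The maximum in (13) equals $\zeta_r/\Phi_1(g_U)$. For a stationary source and $r\ge\mu$, we have $E[\zeta_r]\le r^{-5}$. Together with Theorem 7, this proves (13) in the stationary case.

For a general offset, restart the clock at the first download at or after $u_1$. This changes all $Y_i(n_r)$ by $O(1/n_r)$ almost surely, uniformly in $i$, and so does not affect (13). The new offset $X$ is independent of the later delays. It is positive and no longer than the cycle in progress, so the left limit $g_U(X-)$ is positive almost surely.

If $U$ has a density, then so does $X$, and its law is absolutely continuous with respect to $g_U(x)\,dx$. The law of the observations is then absolutely continuous with respect to the stationary one. Convergence in probability carries over.

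Finally, let $S$ be non-lattice. It suffices to prove (13) conditionally on $X=x$, where $x>0$ and $g_U(x-)>0$. Fix $0<\eta<\min(x,1)$. Let $N$ count the indices $j\le2n$ with $s_j\in\bigcup_k[u_k-\eta,u_k]$. Moving the offset to any $x'\in[x-\eta,x]$, with all delays kept fixed, changes $Y_i(n)$ by at most $(r+1)N/n$ whenever $i\le r\le n$.

Let $M$ be the renewal measure of the downloads. Blackwell's theorem [16] states that $M([t-\eta,t])\to\lambda\eta$ as $t\to\infty$. Choose $t_\eta$ beyond which this mass is at most $2\lambda\eta$. By independence,

$$E[N]\le M([0,t_\eta])+2\lambda\eta\,E\big[\#\{k:u_k\le4n/\lambda+1\}\big]+2n\,P(s_{2n}>4n/\lambda).$$

The first and third terms are at most $\eta n$ once $n\ge n(\eta)$, where $n(\eta)$ depends only on $\eta$ and $F_S$. The expected number of updates grows at most linearly. Hence $E[N]\le K\eta n$ for $n\ge n(\eta)$, with $K$ independent of $n$ and $\eta$. We enlarge $n_r$ so that $n_r\ge n(r^{-3})$.

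The stationary offset has density at least $g_U(x-)$ on $[x-\eta,x)$. By (14), some $x'$ in this interval has $E[\zeta_r\mid X=x']\le r^{-5}/(\eta\,g_U(x-))$. Taking $\eta=r^{-3}$ gives, for large $r$,

$$E[\zeta_r\mid X=x]\le\frac{r^{-2}}{g_U(x-)}+2K(r+1)r^{-3}=o(1/r).$$

This is the second claim in (13). The same comparison with fixed $\eta$, combined with Theorem 7, gives

$$\limsup_{n\to\infty}E\big[\,|Y_1(n)-\Phi_1(g_U)|\ \big|\ X=x\big]\le2K\eta .$$

Letting $\eta\to0$ proves the first claim. ■

### C. Method $M_7$

Let $\mathcal G_0$ be the set of nonzero step functions in $\mathcal G$ with finitely many jumps, rational jump points, and rational values. Fix an enumeration of this countable set.

Given the window $[0,T]$, let $r$ be the largest integer with $n_r+r\le\lambda T/2$. Say that $g\in\mathcal G_0$ *fits* if

$$|\Phi_i(g)-Y_i(n_r)|<1/r\qquad\text{for all } i\le r. \tag{15}$$

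Let $g_7$ be the first fitting function whose value at zero is less than $1/r$ above the infimum of $g(0)$ over all fitting functions. If $r$ is undefined, $s_{n_r+r}>T$, or nothing fits, let $g_7$ be the first element of $\mathcal G_0$. Method $M_7$ returns

$$\mu_7(T):=g_7(0),\qquad F_7(x,T):=1-\frac{g_7(x)}{g_7(0)},\qquad G_7(x,T):=\min\Big(1,\int_0^xg_7(y)\,dy\Big).$$

We can now state the main result.

*Theorem 9:* Let $F_S$ be any known sampling law with finite mean, and let Assumptions 1 and 2 hold. Then, in probability as $T\to\infty$,

$$\sup_{x\ge0}|G_7(x,T)-G_U(x)|\to0,\qquad \mu_7(T)\to\mu,$$

and $F_7(x,T)\to F_U(x)$ at every continuity point $x$ of $F_U$.

*Proof:* We first show that $g_U$ is the only $g\in\mathcal G$ with $\Phi_i(g)=\Phi_i(g_U)$ for all $i$. The boxes determine finite measures, so $p_g(w;y)=p_{g_U}(w;y)$ for $F_S^{\otimes\ell}$-almost every $y$. By Theorem 6, equality extends to $y=(d,\dots,d)$ for every $d>0$ in the support of $F_S$. By (12),

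$$\int_0^{\ell d}g(x)\,dx=G_U(\ell d),\qquad \ell\ge1. \tag{16}$$

If $\Delta=0$, then $d$ can be arbitrarily small, and (16) gives $g=g_U$. If $\Delta>0$, take $d=\Delta$. Letting $\ell\to\infty$ in (16) gives $\int g=1$. Thus $g$ is the age density of a stationary source whose observations at constant delay $\Delta$ have the same law as those of $g_U$. Theorem 5 gives $g=g_U$.

Next, $r\to\infty$ as $T\to\infty$, and $P(s_{n_r+r}\le T)\to1$ by the law of large numbers. By Theorem 8, with probability tending to one, $\kappa_rg_U$ is a nonzero element of $\mathcal G$ that satisfies (15). It is an a.e. limit from below of elements of $\mathcal G_0$. By continuity of the $\Phi_i$, one of these elements fits. Hence, with probability tending to one, $g_7$ fits and

$$g_7(0)\le\kappa_r\mu+1/r .$$

Combining this with (13) and (15), we obtain

$$\max(g_7(0)-\mu,\,0)\to0,\qquad \Phi_i(g_7)\to\Phi_i(g_U)\ \text{ for each } i, \tag{17}$$

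in probability.

Any sequence $T\to\infty$ has a subsequence along which all statements in (17) hold almost surely. Fix such a sample path. The values $g_7(0)$ are bounded, so every further subsequence of $g_7$ has an a.e. limit point in $\mathcal G$. By (17), continuity of the $\Phi_i$, and the first part of the proof, that limit point is $g_U$. Therefore $g_7(x)\to g_U(x)$ at each continuity point $x>0$.

Since $g_7(0)\ge g_7(x)$, letting $x\downarrow0$ gives $\liminf g_7(0)\ge\mu$. With (17), this yields $\mu_7\to\mu$, and convergence of $F_7$ follows. Bounded convergence gives $G_7\to G_U$ pointwise. This convergence is uniform because $G_7$ is nondecreasing with values in $[0,1]$ and $G_U$ is a continuous CDF. As the original sequence was arbitrary, all three limits hold in probability. ■

### D. Discussion

For $\Delta=0$, Theorem 9 gives the conclusion of [1, Theorem 10] and adds consistent estimates of $\mu$ and $F_U$. For constant delays under Assumptions 1 and 2, it extends consistency for $G_U$ from the grid to all $x\ge0$. For example, a Pareto source with finite mean that is polled once a day reveals, in the limit, what fraction of its update intervals are shorter than a minute. The observer need not know that the source is Pareto.

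The theorem establishes what can be recovered, but $M_7$ is not an efficient algorithm. Unlike $M_6$, it uses knowledge of $F_S$, and its sample sizes $n_r$ come from a compactness argument.

For lattice $S$, no estimator converges uniformly over all heavy-tailed sources. To see this, take two different laws satisfying (2), and replace each tail beyond a point $b$ by $\bar F_U(b)(b/x)^2$. Both laws become heavy-tailed. As $b\to\infty$, their age densities converge to the original ones. By Theorems 1 and 6, the laws of their observations in any fixed window merge in total variation, while their age distributions stay apart.

## VI. CONCLUSION

We showed that blind sampling can recover a renewal update distribution without short or random download delays. Under a mild start-up assumption, condition (1) suffices for every known renewal sampling law with finite mean. The condition covers the setting of [1, Theorem 10] and all heavy-tailed sources with finite mean. Under lattice sampling, recovery can fail for exponential tails, however slowly they decay.

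We do not claim that (1) is necessary for an individual source. Open problems include a full description of the light-tailed sources that constant polling identifies, and convergence rates on classes with a prescribed tail.
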